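# Equivalence Queries and Hereditary Classes of DNF Formulas: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a class of DNF formulas hereditary if it is closed under deleting terms, erasing variables and renaming variables. We determine which hereditary classes can be identified in polynomial time from equivalence queries with DNF hypotheses. They are the classes that, for some $r$, include neither a read-once formula with $r$ terms of $r$ literals nor the sum of all $2^r$ minterms on $r$ variables. For targets with $n$ variables and at most $n$ terms, every hereditary class has complexity $n^{O(1)}$, $n^{\Theta(\log n)}$ or $2^{\tilde\Theta(\sqrt n)}$. The same criterion decides which hereditary classes are efficiently learnable from statistical queries. If functions of $\log n$ relevant variables are hard to predict under arbitrary distributions, it also decides which are efficiently pac-learnable with unrestricted hypotheses.

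## 1 The Idea

Angluin [1] proved that DNF formulas cannot be identified in polynomial time from equivalence queries with DNF hypotheses. Her hard targets are sums of random monotone terms, which rarely share a variable. The idea of this paper is that her example is one of only two obstructions.

View a formula as a matrix with a row for each term, a column for each variable, and entries $+$, $-$ or blank. We show that a formula of any size is easy to learn unless it has a large submatrix of one of two kinds: a read-once formula with many long terms, or a list of all sign patterns. For a class closed under taking submatrices, Angluin's adversary supplies the converse. This classifies all such classes.

Learning is easy when every set of positive examples has a small *seed* [7]. A seed is a set of literals that selects a nonempty subset of the examples lying within one term of the target. Our main task is to bound the size of seeds independently of the numbers of variables and terms.

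If there is no small seed, we can fix a few variables so that some term that was in use involves many of them, while every surviving term involves few. We fix them so as to maximize the number of terms of the first kind, and recursively find a read-once submatrix among the survivors. By maximality, some term of the first kind misses much of that submatrix, and so adds a row to it.

## 2 Definitions

### 2.1 Formulas

Let $V_n=\{x_1,\ldots,x_n\}$. A *term* is a finite set of literals in which no variable occurs with both signs. Its *size* is the number of its literals, and $\mathrm{var}(\tau)$ is the set of variables of the term $\tau$. Two terms *conflict* if some variable occurs in them with opposite signs. The *trace* of $\tau$ on a set $Y$ of variables consists of the literals of $\tau$ whose variables are in $Y$.

A *formula* is a finite set of terms, read as a disjunction of conjunctions. It is *monotone* if it has no negative literals. The value of a formula $\phi$ under an assignment $a$ is $a(\phi)$.

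A set of 0/1 vectors *shatters* a set $Y$ of coordinates if all $2^{|Y|}$ patterns occur on $Y$. Its *VC dimension* is the largest size of a shattered set. We apply these notions to families of sets through their characteristic vectors.

### 2.2 Hereditary classes

To *erase* a variable is to remove both of its literals from every term. A formula $\phi$ *contains* $\psi$ if $\psi$ can be obtained from $\phi$ by deleting terms, erasing variables, and renaming variables one-to-one. A class of formulas is *hereditary* if it includes every formula contained in one of its members. Examples are the $k$-DNF formulas, the formulas with at most $k$ terms, the read-$k$ formulas, the monotone formulas, and the formulas with at most one negative literal per term.

A *tribes formula of order $r$* has $r$ terms of size $r$, no two of which share a variable. The signs are arbitrary. One of order 3 is

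$$x_1x_2x_3+x_4\neg x_5x_6+\neg x_7x_8x_9.$$

In a list of terms, a variable is *private* to an entry if it occurs in that entry and in no other. Thus $\phi$ contains a tribes formula of order $r$ exactly when some list of $r$ of its terms has at least $r$ private variables in each entry.

The *complete formula* $K_r$ consists of all $2^r$ terms of size $r$ over $V_r$. Every function of $r$ variables can be obtained by deleting terms from $K_r$.

Every hereditary class has exactly one of the following types.

* **Type I.** For some $r$, it includes neither $K_r$ nor any tribes formula of order $r$.
* **Type II.** It includes every $K_r$, but for some $r$ it includes no tribes formula of order $r$.
* **Type III.** It includes tribes formulas of every order.

### 2.3 Learning algorithms

A learner is given $n$ and must identify an unknown formula $\phi$ over $V_n$ with at most $s$ terms, where $s\ge2$. An *equivalence query* proposes a DNF formula $h$, which need not belong to the class being learned. The answer is *yes* if $h$ and $\phi$ are logically equivalent. Otherwise it is an arbitrary assignment $a$ with $a(h)\ne a(\phi)$. This *counterexample* is *positive* if $a(\phi)=1$ and *negative* otherwise. The learner has *identified* $\phi$ when it receives *yes*. There are no membership queries.

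The *cost* of a set of targets is the least $Q$ such that some deterministic learner, with unlimited computation, identifies each target using at most $Q$ queries of at most $Q$ terms each. Cost is a lower bound on running time. We write $Q_C(n,s)$ for the cost of the members of $C$ over $V_n$ with at most $s$ terms.

A class is *predictable* if it is pac-learnable [13] under arbitrary distributions in time polynomial in $n$, $s$ and the accuracy and confidence parameters, using any hypotheses that can be evaluated in polynomial time. Learning from *statistical queries* [9] is also understood to be under arbitrary distributions. A *logarithmic junta* is a function over $V_n$ that depends on at most $\log_2 n$ variables.

## 3 The Main Results

**Theorem 1** *There is one deterministic algorithm, using only equivalence queries with DNF hypotheses, such that the following hold for every hereditary class $C$. The constants in the upper bounds may depend on $C$.*

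1. *If $C$ has type I, the algorithm identifies its members in time $n^{O(1)}$.*
2. *If $C$ has type II, it does so in time $n^{O(\log s)}$, and $Q_C(n,s)=n^{\Omega(\log s)}$ for $s\le n$.*
3. *If $C$ has type III, it does so in time $n^{O(\sqrt n\log s)}$, and $Q_C(n,s)=2^{\Omega(\sqrt n)}$ for $s\ge\sqrt n$.*

The boundary of type I is not special to equivalence queries.

**Theorem 2** *Let $C$ be hereditary.*

1. *If $C$ has type I, it is pac-learnable in polynomial time with DNF hypotheses, and it is learnable in polynomial time from statistical queries.*
2. *If $C$ has type II or III, it is not learnable from polynomially many statistical queries of inverse polynomial tolerance, and it is predictable only if logarithmic juntas are.*
3. *If $C$ has type III, it is predictable if and only if the class of all DNF formulas is.*

*Hence, unless logarithmic juntas are predictable, a hereditary class is predictable if and only if it is identifiable in polynomial time from equivalence queries with DNF hypotheses.*

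For monotone formulas we need less closure, and we determine the exponent up to a polynomial.

**Theorem 3** *Let $C$ be a class of monotone formulas closed under deleting terms and renaming variables, and let $r\ge2$. If no member of $C$ contains a tribes formula of order $r$, then the algorithm of Theorem 1 identifies the members of $C$ in time $n^{O(r^4)}$. Otherwise $Q_C(n,r)\ge n^{r/5}$ for all sufficiently large $n$.*

## 4 The Proof

We first state the structural result and show how a learner uses it. Sections 4.3 to 4.6 prove that result, and Section 4.7 gives the lower bounds.

### 4.1 A key fact

Fix a formula $\phi$. Throughout, $P$ denotes a nonempty set of assignments satisfying $\phi$. A term of $\phi$ is *used* by $P$ if some member of $P$ satisfies it. For any term $\alpha$, not necessarily in $\phi$, let $P_\alpha$ be the set of members of $P$ that satisfy $\alpha$.

We call $\alpha$ a *seed* for $P$ if $P_\alpha$ is nonempty and a single term of $\phi$ is satisfied by every member of $P_\alpha$. Note that if $\beta$ is a seed for $P_\alpha$, then $\alpha\cup\beta$ is a seed for $P$. Let $\sigma(\phi)$ be the least $k\ge0$ such that every $P$ has a seed of size at most $k$.

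**Theorem 4** *Let $r\ge2$, and let $\phi$ be a formula with at most $s$ terms that contains no tribes formula of order $r$.*

*(a) If $\phi$ does not contain $K_r$, then $\sigma(\phi)\le 2^{20r}$.*

*(b) If $\phi$ is monotone, then $\sigma(\phi)\le r^4$.*

*(c) In any case, $\sigma(\phi)\le 16r\ln s+2r$.*

### 4.2 How to ask queries

The following is essentially the algorithm of Hellerstein, Kletenik, Sellie and Servedio [7]. We include its analysis in the form we need.

**Lemma 5** *There is a deterministic algorithm that, given $n$, identifies any formula $\phi$ over $V_n$ in time $(2n+1)^{O(\sigma(\phi)+1)}$.*

*Proof.* Suppose first that a bound $k\ge\sigma(\phi)$ is known. The *candidates* are the terms over $V_n$ of size at most $k$. Their number $N$ is at most $(2n+1)^k$. Each candidate has a *level*, initially 1, and a *store* of positive examples, initially empty. For each nonempty store, the hypothesis has one term, consisting of the literals true of every example in the store. Counterexamples are treated as follows.

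1. Given a positive counterexample $a$, choose a candidate of lowest level among those satisfied by $a$, and add $a$ to its store.
2. Given a negative counterexample $a$, choose a candidate whose store yields a term satisfied by $a$. Empty its store and increase its level by 1.

For the analysis, let $P^1$ be the set of all assignments satisfying $\phi$. While $P^j$ is nonempty, choose a candidate $\alpha_j$ that is a seed for $P^j$, and obtain $P^{j+1}$ by removing the assignments that satisfy $\alpha_j$. The $\alpha_j$ are distinct, so there are at most $N$ of them.

We claim that the level of each $\alpha_j$ stays at most $j$. Suppose this has held so far, and $\alpha_j$ receives $a$ while at level $j$. Every $\alpha_i$ with $i<j$ has a lower level, so $a$ satisfies none of them. Hence $a\in(P^j)_{\alpha_j}$. All the examples that $\alpha_j$ receives at level $j$ therefore satisfy one fixed term of $\phi$. The term formed from its store implies that term, so rule 2 cannot raise its level. This proves the claim.

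Every positive example satisfies some $\alpha_j$, so examples are stored only at levels at most $N$. At each level a candidate receives at most $n+1$ examples, since each one after the first removes a literal from the term formed from its store. It also accounts for at most one negative counterexample at that level. Thus there are at most $N^2(n+2)$ counterexamples, each handled in time polynomial in $N$ and $n$.

When no bound is known, try $k=0,1,2,\ldots$, and abandon each value once this number of counterexamples is exceeded. Q.E.D.

The sequence $\alpha_1,\alpha_2,\ldots$ also shows that $\phi$ is equivalent to a decision list whose tests have at most $\sigma(\phi)+1$ literals. Let $\tau_j$ be a term of $\phi$ satisfied throughout $(P^j)_{\alpha_j}$. For each $j$ in turn, list the rules "if $\alpha_j$ and $\neg\ell$ then 0" for all $\ell\in\tau_j$, followed by "if $\alpha_j$ then 1". The default value is 0.

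### 4.3 Three lemmas

In Sections 4.3 to 4.6, $r\ge2$ and $\phi$ contains no tribes formula of order $r$. The first lemma shows that it is enough to determine the variables of a few terms.

**Lemma 6** *For every $P$ there are at most $r-1$ terms used by $P$ whose variables together form a set $U$ with the following property. If $P_\alpha$ is nonempty and all its members agree on $U$, then $P$ has a seed of size at most $|\alpha|+r$.*

*Proof.* Choose a list of $r-1$ used terms, with repetition allowed, that maximizes the size of the union $U$ of their variable sets. Suppose a used term has $b\ge r$ variables outside $U$. Appending it gives a list of $r$ terms with $|U|+b$ variables in all. Removing any one entry leaves at most $|U|$ variables, so every entry has at least $b$ private variables. This gives a tribes formula of order $r$. Hence every used term has fewer than $r$ variables outside $U$.

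Now take $a\in P_\alpha$ and a term $\tau\in\phi$ satisfied by $a$. Add to $\alpha$ the literals of $\tau$ outside $U$. The result is satisfied by $a$. Any member of $P$ that satisfies it agrees with $a$ on $U$, and so satisfies $\tau$. Q.E.D.

Call a term $\alpha$ *$g$-selective* if every term of $\phi$ with at least $g$ variables in $\mathrm{var}(\alpha)$ conflicts with $\alpha$. In that case each term used by $P_\alpha$ has fewer than $g$ variables in $\mathrm{var}(\alpha)$. Put

$$M=2^{8r},\qquad G=17r^3.$$

**Lemma 7** *If $\phi$ does not contain $K_r$, then for every set $Y$ of $M$ variables there is a $G$-selective term $\alpha$ with $\mathrm{var}(\alpha)=Y$.*

*Proof.* We count the traces on $Y$ of terms of $\phi$. By Sauer's lemma [11], a family of VC dimension at most $d$ on at most $M$ coordinates has at most $(M+1)^d$ members.

The sets $\mathrm{var}(\tau)\cap Y$ do not shatter $r^2$ variables. If they did, splitting those variables into $r$ equal blocks would give a tribes formula of order $r$. So there are at most $(M+1)^{r^2}$ such sets.

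The traces with a given variable set $W$ are assignments to $W$. They do not shatter $r$ variables, because $\phi$ does not contain $K_r$. So there are at most $(M+1)^r$ of them. The total number of traces is therefore at most

$$(M+1)^{r^2+r}<(2M)^{2r^2}\le 2^{G}.$$

Choose the signs of $\alpha$ independently and uniformly. A trace with at least $G$ literals fails to conflict with $\alpha$ with probability at most $2^{-G}$. Hence some choice conflicts with all such traces. Q.E.D.

The third lemma is a theorem of Hu, Wu, Li and Wang [8], who improved an exponential bound of Chen, Cheng and Tang [5].

**Lemma 8 ([8])** *Every nonempty set of vectors in $\{0,1\}^m$ with VC dimension $d$ has a member that is distinguished from all the others by its values on at most $40d^2$ coordinates.*

### 4.4 How large must a seed be?

We now prove Theorem 4(a). Assume that $\phi$ does not contain $K_r$. For $1\le j\le r$ put

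$$L_j=2^{j-1}M,\qquad G_j=2^{j-1}G,\qquad M_j=M/4^{j-1},\qquad k_j=40r^2M^2+r+L_j.$$

Then $k_{j+1}=k_j+L_j$. Since $17r^4\le 32^r$, we have $r8^rG\le M$, and therefore

$$jG_j\le M_j/4. \tag{1}$$

**Lemma 9** *Let $1\le j\le r$, and suppose $P$ has no seed of size at most $k_j$. Then there are*

1. *a $G_j$-selective term $\beta$ of size at most $L_j$ with $P_\beta$ nonempty, and*
2. *a list of $j$ terms used by $P$, each having at least $M_j$ private variables in $\mathrm{var}(\beta)$.*

*Proof.* We use induction on $j$, for all $P$ at once.

Let $j=1$, and take $U$ from Lemma 6. Suppose the restrictions to $U$ of the members of $P$ have VC dimension less than $rM$. Then Lemma 8 gives a term $\alpha$ of size at most $40r^2M^2$ such that $P_\alpha$ is nonempty and its members agree on $U$. By Lemma 6, $P$ has a seed of size at most $k_1$, contrary to assumption.

So $P$ shatters $rM$ variables of $U$. One of the terms defining $U$ includes a set $Y$ of $M$ of these variables. Take this term as the list, and take $\beta$ from Lemma 7 with $\mathrm{var}(\beta)=Y$. Since $P$ shatters $Y$, the set $P_\beta$ is nonempty.

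Now assume the lemma for some $j<r$, and suppose $P$ has no seed of size at most $k_{j+1}$. Call a term $\alpha$ *admissible* if it is $G_j$-selective, has size at most $L_j$, and has $P_\alpha$ nonempty. The empty term is admissible. Define

$$H(\alpha)=\{\tau\in\phi:\ \tau\text{ is used by }P\text{ and }|\mathrm{var}(\tau)\cap \mathrm{var}(\alpha)|\ge M_j/2\},$$

and choose an admissible $\alpha$ that maximizes $|H(\alpha)|$.

The set $P_\alpha$ has no seed of size at most $k_j$. Apply the induction hypothesis to it, obtaining $\beta$ and $\tau_1,\ldots,\tau_j$. The term $\beta$ is admissible, because $P_\beta$ includes the nonempty set $(P_\alpha)_\beta$.

Each $\tau_i$ is used by $P_\alpha$, so it has fewer than $G_j$ variables in $\mathrm{var}(\alpha)$. By (1), $\tau_1$ is not in $H(\alpha)$, although it is in $H(\beta)$. Since $|H(\beta)|\le|H(\alpha)|$, there must be a term

$$\tau_0\in H(\alpha)\setminus H(\beta).$$

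Consider the list $\tau_0,\tau_1,\ldots,\tau_j$, all of whose entries are used by $P$. The term $\tau_0$ has at least $M_j/2$ variables in $\mathrm{var}(\alpha)$, and the other entries together have fewer than $jG_j$ there. By (1), $\tau_0$ has at least $M_j/4=M_{j+1}$ private variables in $\mathrm{var}(\alpha)$. Also, $\tau_0$ has fewer than $M_j/2$ variables in $\mathrm{var}(\beta)$, so each of the other entries keeps more than $M_j/2$ private variables in $\mathrm{var}(\beta)$.

Finally, $\alpha\cup\beta$ is satisfied by a member of $P$ and has size at most $L_{j+1}$. It is $G_{j+1}$-selective, since a term with at least $2G_j$ variables in $\mathrm{var}(\alpha)\cup\mathrm{var}(\beta)$ has at least $G_j$ in one of the two sets. Thus $\alpha\cup\beta$ and the new list satisfy the lemma for $j+1$. Q.E.D.

*Proof of Theorem 4(a).* Since $M_r\ge r$, the conclusion of Lemma 9 for $j=r$ would give a tribes formula of order $r$. So every $P$ has a seed of size at most

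$$k_r\le 41r^2\,2^{16r}\le2^{20r}.$$

Q.E.D.

### 4.5 What if the formula is monotone?

In a monotone formula, setting a variable to 0 removes every term in which it occurs. This lets us add a row without losing private variables.

*Proof of Theorem 4(b).* For a set $Y$ of variables, let $P[Y]$ consist of the members of $P$ that are 0 throughout $Y$. Put $c_1=r^2+r$ and $c_{j+1}=c_j+2jr^2$. We prove the following by induction on $j$.

> If $P$ has no seed of size at most $c_j$, then there are a list of $j$ terms used by $P$, and a set $Y$ consisting of $r$ private variables from each entry, such that $P[Y]$ is nonempty.

This suffices, because $c_r=r^4-r^3+r^2+r\le r^4$ and the conclusion is impossible for $j=r$.

For $j=1$, take $U$ from Lemma 6, and let $Z$ be a largest subset of $U$ with $P[Z]$ nonempty. Every member of $P[Z]$ is 1 on $U\setminus Z$, so these members agree on $U$. Lemma 6 then forces $|Z|>r^2$. One of the terms defining $U$ therefore has at least $r$ variables in $Z$, as required.

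For the step from $j$ to $j+1$, call a set $F$ of variables *admissible* if $|F|\le jr^2$ and $P[F]$ is nonempty. Let $H(F)$ be the set of terms used by $P$ that have at least $r$ variables in $F$. Choose an admissible $F$ that maximizes $|H(F)|$.

For $i=1,\ldots,r$, apply the induction hypothesis to $P[F\cup Y_1\cup\cdots\cup Y_{i-1}]$, obtaining an $i$-th list and a set $Y_i$. This is legitimate because at most $2jr^2$ variables have been fixed. The terms in the $i$-th list avoid all the fixed variables, so $F,Y_1,\ldots,Y_r$ are disjoint.

The set $F'=Y_1\cup\cdots\cup Y_r$ is admissible, and any term of the first list is in $H(F')\setminus H(F)$. By maximality there is a term $\tau_0\in H(F)\setminus H(F')$. It has fewer than $r$ variables in $F'$, so it avoids some $Y_i$. Append $\tau_0$ to the $i$-th list, and add to $Y_i$ any $r$ variables of $\tau_0$ in $F$. This proves the assertion for $j+1$. Q.E.D.

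### 4.6 What if complete formulas are allowed?

Here we adapt the greedy construction of seeds in [7].

*Proof of Theorem 4(c).* Suppose $P$ uses $N$ terms. Call a variable *heavy* if it occurs in at least $N/(8r)$ of them, and *light* otherwise.

We claim that some used term has fewer than $2r$ light variables. If not, mark $2r$ light variables in each used term, and draw a list of $2r$ used terms independently and uniformly. A marked variable of one entry occurs in another entry with probability less than $1/4$. By Markov's inequality, each entry has at least $r$ private variables with probability greater than $1/2$. Some outcome then has $r$ such entries, which gives a tribes formula of order $r$. This proves the claim.

Let $\tau$ be a used term with fewer than $2r$ light variables. If every heavy variable is constant on $P$, then the trace of $\tau$ on the light variables is a seed.

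Otherwise some heavy variable takes both values on $P$. One of its literals $\ell$ occurs in at least $N/(16r)$ used terms. Replace $P$ by the nonempty set $P_{\{\neg\ell\}}$, which uses at most $(1-1/(16r))N$ terms, and repeat. At least one term is always used, so there are at most $16r\ln s$ replacements. The literals chosen along the way, together with the final seed, form a seed for the original set. Q.E.D.

### 4.7 How many queries are needed?

The lower bounds use Angluin's adversary. The next statement is her Lemma 2 with a general parameter.

**Lemma 10 ([1])** *Let $0<\lambda<1$ and $b=1/(1-\lambda)$. A formula $h$ over $V_n$ with at most $Q$ terms, where $Q\ge1$, is either satisfied by an assignment with fewer than $\lambda n$ ones, or falsified by an assignment with at most $1+\log_b Q$ zeros.*

*Proof.* A term with fewer than $\lambda n$ positive literals gives the first alternative. If there is none, repeatedly set to 0 a variable that occurs positively in at least a $\lambda$ fraction of the remaining terms, and discard those terms. None remain after $1+\lfloor\log_bQ\rfloor$ steps. Set the other variables to 1. Q.E.D.

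**Lemma 11** *Let $n\ge16$.*

*(a) Let $f$ be a function of $v\le n$ variables that is 0 whenever fewer than $u$ of them are 1, and is 1 whenever fewer than $u$ of them are 0. The renamings of $f$ over $V_n$ have cost at least*

$$\min\{2^{-v}n^{u/4},\ \exp(n^{1/4}-1)\}.$$

*(b) Let $t=\lfloor\sqrt n\rfloor$. The monotone tribes formulas of order $t$ over $V_n$ have cost at least $2^t/t$.*

*Proof.* In each part, let $Q\ge1$ be smaller than the stated bound, and choose the target by a uniformly random renaming. For every $h$ with at most $Q$ terms, we find an assignment on which the target agrees with $h$ with probability less than $1/Q$. The adversary answers the query $h$ with this assignment. With positive probability its first $Q$ answers are all valid counterexamples, so some target is not identified by $Q$ queries.

For (a), use Lemma 10 with $\lambda=n^{-1/2}$. Since $\log_bQ\le\sqrt n\ln Q$, we get an assignment with at most $n^{3/4}$ ones that satisfies $h$, or one with at most $n^{3/4}$ zeros that falsifies $h$. The target agrees with $h$ there only if at least $u$ of its variables fall among these positions. This has probability at most $\binom vu n^{-u/4}<1/Q$.

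For (b), use $\lambda=1/2$, and note that $Q<2^{t-2}$. An assignment with fewer than $n/2$ ones satisfies the target with probability at most $t2^{-t}<1/Q$. An assignment with at most $1+\log_2Q<t$ zeros satisfies every target, because the $t$ terms are disjoint. Q.E.D.

### 4.8 Proofs of Theorems 1, 2 and 3

A tribes formula of order $2r$ contains one of order $r$ in which all literals have the same sign. In a class of type III, one sign arises in this way for infinitely many $r$, and hence for all $r$. Complementing all variables does not affect learnability. We may therefore assume that a class of type III includes every monotone tribes formula, and so every monotone read-once DNF formula.

*Proof of Theorem 1.* Use the algorithm of Lemma 5. The upper bound for type I follows from Theorem 4(a), and that for type II from Theorem 4(c). For type III, apply Theorem 4(c) with $r=\lfloor\sqrt n\rfloor+1$, since a tribes formula of that order needs more than $n$ variables.

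The lower bound for type III is Lemma 11(b). For type II, let $d=\lfloor\log_2s\rfloor$ and $u=\lceil d/2\rceil$. Deleting terms from $K_d$ gives a member of $C$, with at most $s$ terms, that is true when at least $u$ of its $d$ variables are 1. For large $n$ and $s\le n$, Lemma 11(a) gives

$$Q_C(n,s)\ge 2^{-d}n^{d/8}\ge n^{d/16}.$$

Q.E.D.

*Proof of Theorem 2.* A polynomial-time equivalence query algorithm yields a polynomial-time pac algorithm with the same hypotheses [2]. By Theorem 4(a) and Section 4.2, the members of a type I class are decision lists with tests of bounded size. Such lists are learnable in polynomial time from statistical queries [9]. This proves part 1.

For part 3 we use the substitution of Kearns, Li, Pitt and Valiant [10]. Given $n$ and $s$, introduce $s$ new variables for each literal over $V_n$. Transform each example by giving these variables the value of that literal. If the $i$-th term of a formula is written with the $i$-th copies, the result is a monotone read-once formula over $2ns$ variables, and so belongs to $C$. A predictor for $C$ therefore predicts all DNF formulas. The converse is immediate.

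For part 2, a type II class represents every logarithmic junta with at most $n$ terms, and a type III class does so after the substitution above. This gives the claim about prediction. The parities of $\lfloor\log_2n\rfloor$ variables form $D=n^{\Omega(\log n)}$ pairwise uncorrelated juntas under the uniform distribution, and the substitution preserves correlations. By [3], learning a class with $D$ pairwise uncorrelated members requires $\Omega(D^{1/3})$ statistical queries if their tolerance is at least $D^{-1/3}$. This proves part 2. The last assertion follows from parts 1 and 2 and Theorem 1. Q.E.D.

*Proof of Theorem 3.* The upper bound follows from Theorem 4(b) and Lemma 5.

For the lower bound, delete terms to obtain a member of $C$ with $r$ terms, each having $r$ chosen private variables. Let $c$ be the number of its other variables. Place those other variables in the last $c$ positions of $V_n$, and the chosen ones anywhere among the rest. Set the last $c$ variables to 1 in all queries and counterexamples. A learner for $C$ then identifies the monotone tribes formulas of order $r$ over $V_{n-c}$. Lemma 11(a), with $v=r^2$ and $u=r$, gives

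$$Q_C(n,r)\ge2^{-r^2}(n-c)^{r/4}\ge n^{r/5}$$

for all sufficiently large $n$. Q.E.D.

## 5 Comments

The closest earlier work is that of Hellerstein, Kletenik, Sellie and Servedio [7]. They introduced seeds and the algorithm of Section 4.2. They bounded seed size by $O(\sqrt{n\log s})$ for DNF formulas, which is slightly better than our upper bound for type III, and logarithmically for decision trees. They also sharpened Angluin's argument to get exponential lower bounds for polynomial-size DNF and quasi-polynomial ones for $\log n$-term DNF. Lemma 11 applies the same method to the targets needed here. What is new is Theorem 4, chiefly its bounds independent of $n$ and $s$, and the classification that follows from it. The classifications of Dalmau [6] and ten Cate [12] concern a different restriction, namely the relations or connectives from which formulas are built.

Type I includes the classical positive cases, $k$-DNF [2, 13] and $k$-term DNF [4]. It also includes classes in which both the number and the size of the terms are unbounded. For example, label the variables, in a way unknown to the learner, by vectors in a space of dimension $d$. Let each term be the product of the variables outside some subspace. Choosing one private variable from each term of a list gives linearly independent vectors, so no tribes formula of order $d+1$ occurs.

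The formulas whose terms all have the same variable set form a class of type II. Bounding the VC dimension of their sign patterns gives a class of type I. For these formulas a seed is a teaching set, so Theorem 4(a) extends the qualitative theorem of [5] from total assignments to arbitrary terms.

Angluin observed that her lower bound has no direct consequence for pac-identification. Theorem 2 shows that for hereditary classes the two polynomial-time questions have the same answer, provided logarithmic juntas are not predictable. Vardi [14] proves that they are not, assuming that for some fixed rational $\gamma\in(1/2,1)$ learning with errors in dimension $m$ has no distinguisher running in time $2^{O(m^\gamma)}$.

She also concluded that her algorithm for monotone DNF [2] cannot dispense with membership queries. Theorem 1 locates that need exactly. A hereditary class of monotone formulas requires membership queries for polynomial-time identification with DNF hypotheses if and only if it includes all monotone read-once DNF formulas.

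Some closure assumption is necessary. The monotone DNF formulas for majority functions contain tribes formulas of every order, yet they are predictable because they define halfspaces.

Two questions remain open. Can the bound $2^{20r}$ in Theorem 4(a) be made polynomial in $r$, as it is for monotone formulas? Is there a comparable classification of hereditary classes when membership queries are allowed?

## References

[1] D. Angluin. *Equivalence queries and DNF formulas.* Technical Report, Yale University, YALEU/DCS/RR-659, 1988. See also Negative results for equivalence queries, *Machine Learning*, 5:121–150, 1990.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. STOC*, 1994.

[4] A. Blum and M. Singh. Learning functions of $k$ terms. In *Proc. COLT*, 1990.

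[5] X. Chen, Y. Cheng, and B. Tang. On the recursive teaching dimension of VC classes. In *Proc. NIPS*, 2016.

[6] V. Dalmau. A dichotomy theorem for learning quantified Boolean formulas. *Machine Learning*, 35:207–224, 1999.

[7] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proc. COLT*, PMLR 23:31.1–31.18, 2012.

[8] L. Hu, R. Wu, T. Li, and L. Wang. Quadratic upper bound for recursive teaching dimension of finite VC classes. In *Proc. COLT*, 2017. arXiv:1702.05677.

[9] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45:983–1006, 1998.

[10] M. Kearns, M. Li, L. Pitt, and L. Valiant. On the learnability of Boolean formulae. In *Proc. STOC*, 1987.

[11] N. Sauer. On the density of families of sets. *J. Combinatorial Theory, Series A*, 13:145–147, 1972.

[12] B. ten Cate. *Fitting and learning basis-restricted propositional formulas.* arXiv:2609.08961, 2026.

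[13] L. G. Valiant. A theory of the learnable. *C. ACM*, 27:1134–1142, 1984.

[14] G. Vardi. *Hardness of learning juntas and decision trees from subexponential LWE.* arXiv:2611.41514, 2026.
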